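# Testing Isomorphism to Juntas That Need All Their Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $h$ be a boolean function of $n$ variables that depends on only $J$ of them and is $\epsilon$-far from every function of $J-1$ variables. Fischer, Kindler, Ron, Safra and Samorodnitsky conjectured that, for large $n$, the number of queries needed to test for being a permutation of $h$ grows with $J$, whatever $h$ is. Blais and O'Donnell confirmed this with lower bounds of $\Omega(\log J)$ for non-adaptive tests and $\Omega(\log\log J)$ for adaptive ones.

We show that every such $h$ requires $\Omega(\min\{J,n-J\})$ non-adaptive queries. As a bound for all such $h$, this is optimal up to a logarithmic factor, and up to a constant factor when $n=2J$. For adaptive tests and $n\ge 50J^2$ we prove a lower bound of $\Omega(\log^2 J)$.

We also determine how far the hypothesis of the conjecture can be relaxed. If $h$ is only assumed to be far from functions of $J-\Delta$ variables, where $\Delta\le J/2$, then the conjecture remains true if and only if $\Delta=o(J)$. For the negative direction we construct $J$-juntas that are far from all functions of $J/2$ variables, and whose permutations can nonetheless be tested with $\mathrm{poly}(1/\epsilon)$ queries, independently of $J$ and $n$.

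## 1 Introduction

A property test inspects a few values of a function $f:\{0,1\}^n\to\{-1,1\}$ and decides whether $f$ has a given property or is far from having it. Two functions are *$\epsilon$-far* if they disagree on more than an $\epsilon$-fraction of the inputs. An *$\epsilon$-test* for a property is a randomized algorithm with oracle access to $f$ that

- accepts with probability at least $2/3$ when $f$ has the property, and
- rejects with probability at least $2/3$ when $f$ is $\epsilon$-far from every function that has it.

The test is *non-adaptive* if its queries do not depend on the answers it receives.

We study the property of being a *permutation* of a known function $h$, that is, of being equal to $h$ after the variables are relabeled. We call a test for this property a *test for $h$*. The problem, also known as isomorphism testing, was raised by Fischer, Kindler, Ron, Safra and Samorodnitsky [FKR+04].

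### 1.1 Juntas and their permutations

A *$J$-junta* is a function that depends on at most $J$ variables. It is shown in [FKR+04] that every $J$-junta has a non-adaptive $\epsilon$-test with $\mathrm{poly}(J/\epsilon)$ queries, and that for the parity of $J$ variables some dependence on $J$ is necessary.

Much more is now known about particular functions and about typical ones. For constant $\epsilon$, every $J$-junta has a test with $O(J\log J)$ queries, and almost every $J$-junta requires $\Omega(J)$ [ABC+13]. For parity and large $n$ the complexity is $\Theta(J\log J)$, both without adaptivity [BGMW13] and with it [Sağ18]; see also [BBM12].

The last conjecture in [FKR+04] concerns *all* functions. It asserts that if a $J$-junta $h$ is at a fixed distance from all $(J-1)$-juntas, and $n$ is large, then the number of queries in a test for $h$ must grow with $J$.

Blais and O'Donnell [BO10] proved this. They showed that if $h$ is $\epsilon$-far from all $(J-\Delta)$-juntas, then a non-adaptive $\epsilon$-test makes at least $\log(\min\{J,n-J\}/\Delta^2)-O(1)$ queries. For $\Delta=1$ and large $n$ this implies an adaptive bound of $\Omega(\log\log J)$. To our knowledge these have remained the best bounds that hold for every $h$. They leave open whether a well-designed $h$ could be exponentially easier than parity, and they say nothing for $\Delta\ge\sqrt J$.

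### 1.2 Preview of results

#### 1.2.1 A linear lower bound for every function

Our main result is that no such function is much easier than parity for non-adaptive tests.

**Theorem 1 (the main result).** *Let $1\le\Delta<J\le n$, and let $h$ be a $J$-junta that is $\epsilon$-far from all $(J-\Delta)$-juntas. Every non-adaptive $\epsilon$-test for $h$ makes at least*
$$\frac{\min\{J-\Delta,\;n-J+1\}}{27\Delta^2}$$
*queries. In particular, for $\Delta=1$ and $n\ge 2J$ it makes at least $(J-1)/27$ queries.*

For $\Delta=1$ and fixed $\epsilon<1/2$, parity shows that little room is left.

- It has a non-adaptive test with $O(J\log J)$ queries [BGMW13]. Multiplying by the parity of all the variables allows $J$ to be replaced by $n-J$ in this bound.
- It also has a non-adaptive test with $n+O(1)$ queries: read $f$ at the unit vectors, and compare the resulting parity with $f$ at random points. So for $n=2J$ the theorem is tight up to a constant factor.

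#### 1.2.2 Adaptive tests

The generic simulation of adaptive tests by non-adaptive ones turns Theorem 1 into an adaptive bound of $\Omega(\log J)$ for $\Delta=1$. A direct argument gives more.

**Theorem 2.** *Let $n\ge 50J^2$, and let $h$ be a $J$-junta that is $\epsilon$-far from all $(J-1)$-juntas. Every $\epsilon$-test for $h$ makes $\Omega(\log^2J)$ queries.*

We do not know whether the adaptive bound can be made polynomial for all $h$. Our proof does give a polynomial bound for some classes, such as polynomials of bounded degree over $\mathbb F_2$.

#### 1.2.3 Relaxing the hypothesis

The conjecture continues to hold well beyond $\Delta=\sqrt J$.

**Theorem 3.** *Let $1\le \Delta<J$ and $n\ge 50J^2$, and let $h$ be a $J$-junta that is $\epsilon$-far from all $(J-\Delta)$-juntas. Every $\epsilon$-test for $h$ makes at least $\frac23\log(J/\Delta)-O(1)$ queries.*

This bound becomes trivial when $\Delta$ is proportional to $J$, and that is unavoidable.

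**Theorem 4.** *There is an absolute constant $\eta>0$ with the following property. For all sufficiently large $J$ and all $1\le\Delta\le J/2$ there is a function of $J$ variables which, as a $J$-junta on any $n\ge J$ variables,*

- *is $\eta$-far from all $(J-\Delta)$-juntas, and*
- *has, for every $0<\epsilon<1$, a non-adaptive $\epsilon$-test with $\mathrm{poly}(J/(\Delta\epsilon))$ queries.*

Fix $\epsilon\le\eta$, let $\Delta=\Delta(J)\le J/2$, and let $n\ge 50J^2$. By Theorems 3 and 4, the least query complexity of a $J$-junta that is $\epsilon$-far from all $(J-\Delta)$-juntas tends to infinity **if and only if $\Delta=o(J)$**. This holds with or without adaptivity.

#### 1.2.4 Making a symmetric junta testable

Theorem 4 follows from a general construction.

**Theorem 5.** *Let $J$ be sufficiently large, and let $G:\{0,\dots,J\}\to\{-1,1\}$ change sign at most $L$ times, where $L\ge1$. There is a function $H:\{0,\dots,J\}\to\{-1,1\}$ that agrees with $G$ on $[3J/8,5J/8]$ and has the following property. For all $n\ge J$ and $0<\epsilon<1$, the junta*
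$$h(x)=H(x_1+\dots+x_J)$$
*has a non-adaptive $\epsilon$-test with $\mathrm{poly}(L/\epsilon)$ queries.*

For example, the majority of $J$ out of $n\ge 2J$ variables requires $J^{\Omega(1)}$ non-adaptive queries [BO10]. By Theorem 5, changing it on an $e^{-\Omega(J)}$ fraction of the inputs makes it testable with a constant number of queries. The new function is still a symmetric function of the same $J$ variables.

### 1.3 Organization of the paper

Section 2 fixes notation. Theorem 1 is proved in Section 3, and Theorems 2 and 3 in Section 4. Section 5 contains the construction and the test behind Theorems 4 and 5, and Section 6 lists some open problems. Appendix A puts a known test for affine functions into the form that we need.

## 2 Preliminaries

Logarithms are to base 2 unless written $\ln$.

**Substitutions.** For $g:\{0,1\}^J\to\{-1,1\}$ and a tuple $c\in[n]^J$, write
$$g_c(x)=g(x_{c_1},\dots,x_{c_J}).$$
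We may assume that the given junta is $h=g_{(1,\dots,J)}$. Its permutations are the functions $g_c$ for which the entries of $c$ are distinct. Since the class of $(J-\Delta)$-juntas is closed under permutations, we have the following.

**Observation 2.1.** *If $h$ is $\epsilon$-far from all $(J-\Delta)$-juntas, then an $\epsilon$-test for $h$ accepts each $(J-\Delta)$-junta with probability at most $1/3$. This applies to $g_c$ whenever $c$ has at most $J-\Delta$ distinct entries.*

**Probability.** We use standard properties of entropy, as well as Pinsker's inequality. One form of the latter says that a bit with expectation $p$ has entropy at most $1-(2p-1)^2/(2\ln2)$. We also need a lower-tail bound.

**Lemma 2.2.** *If $X_1,\dots,X_m$ are independent copies of a non-negative variable $X$ with $\mathbb E[X^2]\le K$, then for every $\delta>0$,*
$$\Pr\Big[\tfrac1m\textstyle\sum_jX_j\le\mathbb E[X]-\delta\Big]\le\exp(-m\delta^2/2K).$$

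*Proof.* For $y\ge0$ we have $e^{-y}\le1-y+y^2/2$. Hence $\mathbb E[e^{-tX}]\le\exp(-t\,\mathbb E[X]+t^2K/2)$ for $t\ge 0$. Apply Markov's inequality with $t=\delta/K$. ∎

**Phases.** We write $\mathbf e(y)=\exp(2\pi iy)$, and $\|y\|$ for the distance from $y$ to the nearest integer. Then $4\|y-y'\|\le|\mathbf e(y)-\mathbf e(y')|\le2\pi\|y-y'\|$.

## 3 The non-adaptive lower bound

**Idea of the proof.** Decide which variables feed all but one of the arguments of $g$. For each of the $q$ queries, record the two answers that correspond to the two values of the last argument. These $2q$ bits determine the decision of the test for each of the $n$ possible choices of the last variable.

A correct test accepts when that variable is new, and rejects when it is already in use. So the $2q$ bits approximately describe the set of variables in use, and this takes $\Omega(J)$ bits when $n\ge2J$.

The argument combines Nechiporuk's idea of counting subfunctions [Nec66] with the usual information bound for one-way communication (see [KNR99]). The proof in [BO10] instead compares hypergeometric distributions.

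Fix a non-adaptive randomized algorithm that makes $q$ queries. Let $a(f)$ be the probability that it accepts a uniformly random permutation of $f$.

**Lemma 3.1 (losing one variable).** *Let $2\le r\le n$ and $k=\min\{r-1,n-r+1\}$. For every $r$-junta $f$ there is an $(r-1)$-junta $f'$ with*
$$a(f')\ge a(f)-\sqrt{3q/k}.$$

*Proof.* We may assume that $f(x)=g(x_1,\dots,x_r)$. For $j<r$ let $f_j(x)=g(x_1,\dots,x_{r-1},x_j)$, which is an $(r-1)$-junta. Let $\pi$ be a uniformly random permutation of $[n]$, and put
$$F_j=g_{(\pi(1),\dots,\pi(r-1),\pi(j))}\qquad(j\in[n]).$$
For $j<r$ this is a uniformly random permutation of $f_j$. For $j\ge r$ it is a uniformly random permutation of $f$.

Fix the coins of the algorithm, and let $x^1,\dots,x^q$ be its queries. Define
$$Z=\Big(g\big(x^l_{\pi(1)},\dots,x^l_{\pi(r-1)},b\big)\Big)_{l\in[q],\;b\in\{0,1\}}\in\{-1,1\}^{2q}.$$
The value $F_j(x^l)$ is the entry of $Z$ indexed by $(l,x^l_{\pi(j)})$. Therefore a single $\{0,1\}$-valued function $\Phi$ satisfies, for all $j$,
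$$\text{the algorithm accepts }F_j\iff\Phi(Z,\pi(j))=1.$$

Pair each $j\in[k]$ with $j'=r-1+j$, so that $j<r\le j'\le n$. Let $W$ consist of the $k$ unordered pairs $\{\pi(j),\pi(j')\}$ together with the values of $\pi$ at all unpaired positions. Let $B_j$ be the indicator of $\pi(j)<\pi(j')$, and let $p_j=\Pr[B_j=1\mid W,Z]$.

Given $W$, the bits $B_1,\dots,B_k$ are independent and uniform. Since $Z$ has $2q$ bits, their joint entropy given $(W,Z)$ is at least $k-2q$. Sub-additivity of entropy and Pinsker's inequality now give
$$\sum_{j=1}^k\mathbb E\big[(2p_j-1)^2\big]\le4q\ln2\le3q.\tag{1}$$

If the $j$'th pair is $\{u,v\}$ with $u<v$, then
$$\mathbb E\big[\Phi(Z,\pi(j'))-\Phi(Z,\pi(j))\mid W,Z\big]=(2p_j-1)\big(\Phi(Z,v)-\Phi(Z,u)\big)\le|2p_j-1|.$$
By (1) and the Cauchy–Schwarz inequality,
$$\frac1k\sum_{j=1}^k\Big(\Pr_\pi[F_{j'}\text{ is accepted}]-\Pr_\pi[F_j\text{ is accepted}]\Big)\le\sqrt{3q/k}.$$
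Averaging over the coins gives $a(f)-\frac1k\sum_{j\le k}a(f_j)\le\sqrt{3q/k}$, so one of the functions $f_j$ is as required. ∎

**Proof of Theorem 1.** A test for $h$ has $a(h)\ge2/3$. Apply Lemma 3.1 successively with $r=J,J-1,\dots,J-\Delta+1$. Each time, the parameter $k$ is at least $k_0=\min\{J-\Delta,n-J+1\}$. We obtain a $(J-\Delta)$-junta $f'$ with
$$a(f')\ge2/3-\Delta\sqrt{3q/k_0}.$$
By Observation 2.1 we have $a(f')\le1/3$, and hence $q\ge k_0/(27\Delta^2)$. ∎

## 4 Lower bounds for adaptive tests

Throughout this section $n\ge50J^2$, and $c$ is uniform in $[n]^J$. Its entries are distinct with probability at least $0.99$, so a test for $h$ accepts $g_c$ with probability at least $2/3-0.01$.

We compare $c$ with a tuple $c'$ in which some entries have been copied onto others. The comparisons are proved for deterministic decision trees of depth $q$. They extend to randomized algorithms by averaging over the coins.

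### 4.1 Identifying one pair of variables

**Idea of the proof.** Once a leaf of the tree is specified, the other entries of $c$ may determine the last entry completely. So it is no longer enough to leave one argument of $g$ open. We leave $s$ arguments open, so that a typical leaf reveals only $q/s$ bits about each. The price is that we must record a function of $s$ variables for each query.

The rectangle argument below is in the spirit of the disjointness bound of Babai, Frankl and Simon [BFS86]. Hrubeš and Rao [HR15] obtained squared-logarithmic bounds by counting subfunctions in a different model.

A *subfunction of $g$ on $S\subseteq[J]$* is a function obtained by fixing all the variables outside $S$.

**Proposition 4.1.** *Let $h=g_{(1,\dots,J)}$ be $\epsilon$-far from all $(J-1)$-juntas. Suppose that $g$ has at most $2^B$ subfunctions on a set $S$ of size $s$, where $B\ge1$ and $1\le s\le J/2$. Then for every $K\ge8$, the number of queries of an $\epsilon$-test for $h$ is more than*
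$$\min\Big\{\frac{s\log K}{20},\ \frac{J}{2000KB}\Big\}.$$

*Proof.* A test needs at least one query. Suppose that $q\ge1$ is at most the stated minimum. Let $T=[J]\setminus S$. Obtain $c'$ from $c$ by choosing $i\in S$ and $j\in T$ uniformly and replacing $c_i$ by $c_j$. Fix a decision tree of depth $q$.

**A small family of sets.** Consider a leaf $\tau$. The tuple $c_T$ determines one subfunction on $S$ for each query on the path to $\tau$. This list of subfunctions in turn determines the set
$$R_\tau(c_T)=\{c_S\in[n]^S:\ g_c\text{ reaches }\tau\}.$$
Hence the family $\mathcal R$ of all non-empty sets of this form has size at most $2^q2^{qB}\le2^{2qB}$. For each fixed $c_T$, the sets $R_\tau(c_T)$ partition $[n]^S$ into at most $2^q$ parts.

**Marginals.** For $R\in\mathcal R$ let $\mu(R)=|R|/n^s$, and define
$$\rho_R(v)=\frac ns\sum_{i\in S}\Pr[c_i=v\mid c_S\in R]\qquad(v\in[n]).$$
For uniform $v$ we have $\mathbb E_v[\rho_R]=1$. Concavity and sub-additivity of entropy give
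$$\mathbb E_v[\rho_R\log\rho_R]\le\frac1s\log\frac1{\mu(R)}.$$
The function $t\ln t-t+1$ is non-negative, and for $t\ge K\ge 8$ it is at least $\frac12t\ln K$. It follows that the truncation $\tilde\rho_R=\min\{\rho_R,K\}$ satisfies
$$\mathbb E_v[\tilde\rho_R]\ge1-\frac{2\log(1/\mu(R))}{s\log K},\qquad\mathbb E_v[\tilde\rho_R^{\,2}]\le K.\tag{2}$$

Call $c_T$ *good* if for every $R\in\mathcal R$,
$$\frac1{|T|}\sum_{j\in T}\tilde\rho_R(c_j)\ge\mathbb E_v[\tilde\rho_R]-\frac1{10}.$$
By Lemma 2.2, the probability that $c_T$ is not good is at most
$$2^{2qB}e^{-J/400K}\le2^{2qB}e^{-5qB}<\frac1{10}.$$

**Comparing the distributions.** Fix a good $c_T$ and a leaf $\tau$ for which $R=R_\tau(c_T)$ is non-empty. The function $g_c$ reaches $\tau$ with probability $\mu(R)$. By Bayes' rule and (2), the function $g_{c'}$ reaches $\tau$ with probability
$$\mu(R)\cdot\frac1{|T|}\sum_{j\in T}\rho_R(c_j)\ \ge\ \mu(R)\Big(1-\frac1{10}-\frac{2\log(1/\mu(R))}{s\log K}\Big).$$
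Sum this over the accepting leaves. A partition into at most $2^q$ parts has entropy at most $q$, so the acceptance probability drops by at most $\frac1{10}+\frac{2q}{s\log K}\le\frac2{10}$.

Allowing for the tuples that are not good, the test accepts $g_{c'}$ with probability at least $2/3-0.01-0.3>1/3$. This contradicts Observation 2.1. ∎

**Proof of Theorem 2.** We may assume that $J\ge512$. Take $s=\lfloor\frac13\log J\rfloor$, $B=2^s\le J^{1/3}$ and $K=J^{1/3}$. The minimum in Proposition 4.1 is then $\Omega(\min\{\log^2J,J^{1/3}\})=\Omega(\log^2J)$. ∎

**Remark.** Under the same hypotheses, taking $K=8$ gives stronger bounds for structured functions. If $g$ is given by a polynomial of fixed degree $d$ over $\mathbb F_2$, then all its subfunctions have the same terms of degree $d$. We may thus take $B=(s+1)^{d-1}$ and $s=\lfloor J^{1/d}/2\rfloor$, and obtain $\Omega(J^{1/d})$. If $g$ is symmetric, we may take $B=\log(J+1)$ and $s=\lfloor J/2\rfloor$, and obtain $\Omega(J/\log J)$.

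### 4.2 Identifying many pairs

**Proof of Theorem 3.** Let $J_1=\lceil J/2\rceil$, $J_2=\lfloor J/2\rfloor$ and $\delta=20\Delta/J_2$. We may assume that $\delta\le1$, since otherwise the claim is trivial.

Obtain $c'$ from $c$ as follows. Independently for each $i>J_1$, with probability $\delta$ replace $c_i$ by $c_j$ for a uniformly chosen $j\le J_1$. By Chebyshev's inequality, at least $\Delta$ entries are replaced except with probability $0.06$. So a test accepts $g_{c'}$ with probability at most $1/3+0.06$, and its acceptance probabilities on $g_c$ and $g_{c'}$ differ by at least $1/4$.

Fix a decision tree and a leaf $\tau$ with queries $x^1,\dots,x^q$. The *column* of $v\in[n]$ is $(x^1_v,\dots,x^q_v)$. Whether $g_c$ reaches $\tau$ depends only on the columns of $c_1,\dots,c_J$. Let $\nu$ be the distribution of the column of a uniform $v$, and let $\hat\nu$ be the empirical distribution of the columns of $c_1,\dots,c_{J_1}$.

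Condition on $c_1,\dots,c_{J_1}$. The other $J_2$ columns are then independent, with law $\nu$ under $c$ and law $(1-\delta)\nu+\delta\hat\nu$ under $c'$. Relative entropy, in nats, is at most the $\chi^2$ divergence. So the relative entropy of the second product law with respect to the first is at most
$$J_2\,\delta^2\sum_{y:\,\nu(y)>0}\frac{(\hat\nu(y)-\nu(y))^2}{\nu(y)}.$$
The expectation of this quantity is at most $J_2\delta^22^q/J_1\le\delta^22^q$.

By Pinsker's and Jensen's inequalities, the probabilities that $g_c$ and $g_{c'}$ reach $\tau$ differ by at most $\delta2^{q/2}$. Summing over the leaves gives $\delta2^{3q/2}\ge1/4$, as required. ∎

## 5 Large juntas with small tests

In this section we prove Theorem 5 and deduce Theorem 4. Put $m=\lceil J/2\rceil$. For $A\subseteq[n]$ write
$$s_A(x)=\sum_{i\in A}x_i,\qquad d_A(x)=s_A(x)-m.$$
The permutations of $h$ are the functions $h_A(x)=H(s_A(x))$ with $|A|=J$.

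**An overview of the test.** We use the values of $H$ at atypical weights to store auxiliary information. As in a PCP of proximity [BGH+06, DR06], the test reads this information without trusting it.

When $f=h_A$, the information lets us approximate any character of $\mathbb Z_P$ at the point $d_A(x)$, for a modulus $P$ much larger than $\sqrt J$. For an arbitrary $f$, the test verifies in turn that

- the readings are characters evaluated at some $\sigma(x)\in\mathbb Z_P$;
- $\sigma$ is close to an affine function;
- nearly $J$ or more of its coefficients equal 1;
- on the scale $\sqrt J$, the function $\sigma$ looks like some $d_A$;
- $f(x)$ is the value that $G$ predicts from $\sigma(x)$.

### 5.1 The function and its reader

By Bertrand's postulate there are primes $p_1\in(J^{1/3},2J^{1/3}]$ and $p_2\in(2J^{1/3},4J^{1/3}]$. Let $P=p_1p_2$.

An *address* is a triple $\alpha=(p,a,\varphi)$ with $p\in\{p_1,p_2\}$, $a\in\{1,\dots,p-1\}$ and $\varphi\in\{0,\frac14\}$. There are at most $12J^{1/3}$ addresses. Let $W=\lfloor J^{2/3}/300\rfloor$. For large $J$ we can choose an integer $t_\alpha$ for each address so that the intervals $[t_\alpha-2W,t_\alpha+2W]$ are disjoint and lie inside $(J/8,3J/8)$. Their translates by $m$ lie inside $(5J/8,J]$.

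Let $\mathrm{sq}(y)$ be $1$ if the fractional part of $y$ is less than $1/2$, and $-1$ otherwise. For every address $\alpha=(p,a,\varphi)$ and every integer $|r|\le2W$, define
$$H(t_\alpha+r)=\mathrm{sq}(ar/p),\qquad H(t_\alpha+m+r)=\mathrm{sq}(ar/p+\varphi).$$
At all other weights let $H=G$. This definition depends on neither $n$ nor $\epsilon$.

**Lemma 5.1 (the reader).** *Let $J$ be sufficiently large and $J^{-1/4}\le\gamma<1$. There is a randomized procedure $\mathrm{Read}(\theta,x)$, for $\theta\in\mathbb Z_P$ and $x\in\{0,1\}^n$, that makes $O(\gamma^{-2})$ non-adaptive queries to $f$ and always returns a complex number of modulus 1. If $f=h_A$ and $|d_A(x)|\le J^{0.6}$, then*
$$\mathbb E\big|\mathrm{Read}(\theta,x)-\mathbf e(\theta d_A(x)/P)\big|\le\gamma.$$

*Proof.* For an address $\alpha=(p,a,\varphi)$, consider the following experiment. Choose $u\in\{0,1\}^n$ by setting $u_i=0$ wherever $x_i=1$, and elsewhere setting $u_i=1$ independently with probability $\rho=2t_\alpha/J\in(\frac14,\frac34)$. Output $f(u)f(u+x)$.

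Suppose that $f=h_A$, and that $d=d_A(x)$ satisfies $|d|\le J^{0.6}$. Then $s_A(u)$ is binomial with $N=J/2+O(J^{0.6})$ trials and mean $t_\alpha+O(J^{0.6})$. Put $r=s_A(u)-t_\alpha$. By Hoeffding's inequality, $|r|\le W$ except with probability $\exp(-\Omega(J^{1/3}))$. Since $s_A(u+x)=t_\alpha+m+r+d$, the output in that case is
$$\mathrm{sq}(ar/p)\cdot\mathrm{sq}(ar/p+\beta+\varphi),\qquad\text{where }\beta=ad/p.$$

For every integer $k$ not divisible by $p$,
$$|\mathbb E[\mathbf e(kr/p)]|=|1-\rho+\rho\,\mathbf e(k/p)|^N\le\exp(-\Omega(N/p^2))=\exp(-\Omega(J^{1/3})).$$
So $ar$ is within variation distance $\exp(-\Omega(J^{1/3}))$ of being uniform modulo $p$. Define
$$\Lambda(z)=\int_0^1\mathrm{sq}(y)\,\mathrm{sq}(y+z)\,dy=1-4\|z\|.$$
The integrand has at most four jumps per period, so its average over the multiples of $1/p$ is within $O(1/p)$ of the integral. The expected output is therefore $\Lambda(\beta+\varphi)+O(J^{-1/3})$.

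Average $O(\gamma^{-2})$ repetitions for each of the two values of $\varphi$. This estimates the point
$$\Gamma(\beta)=\big(\Lambda(\beta),\Lambda(\beta+\tfrac14)\big),$$
with an expected error that can be made any small constant multiple of $\gamma$. The curve $\Gamma$ goes once around the square with vertices $(\pm1,0),(0,\pm1)$ at constant speed, so $|\Gamma(\beta)-\Gamma(\beta')|=\Omega(\|\beta-\beta'\|)$. Let $\Gamma(\hat\beta)$ be a point of the curve closest to the estimate. With suitable constants, $\mathbb E|\mathbf e(\hat\beta)-\mathbf e(ad/p)|\le\gamma/2$.

Finally, write $\theta/P\equiv a_1/p_1+a_2/p_2\pmod1$ with $0\le a_i<p_i$. The procedure returns the product of the estimates of $\mathbf e(a_1d/p_1)$ and $\mathbf e(a_2d/p_2)$, using the value 1 when $a_i=0$. ∎

### 5.2 Reading an arbitrary function

All calls to Read use fresh randomness. For uniform and independent $x,\theta,\theta'$, define the *inconsistency* of $f$ by
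$$D=\mathbb E\Big|1-\mathrm{Read}(\theta,x)\,\mathrm{Read}(\theta',x)\,\overline{\mathrm{Read}(\theta+\theta',x)}\Big|.$$
The *corrected reader* chooses $\theta'$ uniformly and returns
$$\mathrm{Read}^*(\theta,x)=\mathrm{Read}(\theta+\theta',x)\,\overline{\mathrm{Read}(\theta',x)}.$$

**Definition 1 (encoding).** *The function $f$* encodes *$\sigma:\{0,1\}^n\to\mathbb Z_P$ if, for uniform $x$,*
$$\mathbb E_x\Big[\max_{\theta}\ \mathbb E\big|\mathrm{Read}^*(\theta,x)-\mathbf e(\theta\sigma(x)/P)\big|\Big]\le8\sqrt\gamma.$$

The second part of the next lemma is the Fourier analysis [BCH+96] of the linearity test of [BLR93].

**Lemma 5.2.** *If $f=h_A$, then $D\le4\gamma$ and $f$ encodes $d_A \bmod P$. Every $f$ with $D\le6\gamma$ encodes some function $\sigma$.*

*Proof.* For large $J$ we have $\Pr[|d_A(x)|>J^{0.6}]\le\gamma/2$. So if $f=h_A$, Lemma 5.1 gives $D\le4\gamma$ and bounds the left-hand side in Definition 1 by $3\gamma$.

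For the second part, fix $x$, and let $D_x$ be the inconsistency conditioned on $x$. Expand
$$\mathbb E[\mathrm{Read}(\theta,x)]=\sum_{k\in\mathbb Z_P}b_k\,\mathbf e(\theta k/P).$$
Then $\sum_k|b_k|^2\le1$ and $\mathrm{Re}\sum_kb_k|b_k|^2\ge1-D_x$. Let $\sigma(x)$ be an index $k$ that maximizes $\mathrm{Re}\,b_k$.

If $D_x<1$ then $\mathrm{Re}\,b_{\sigma(x)}\ge1-D_x$, and so for uniform $\theta$,
$$\mathbb E\big|\mathrm{Read}(\theta,x)-\mathbf e(\theta\sigma(x)/P)\big|^2=2-2\,\mathrm{Re}\,b_{\sigma(x)}\le2D_x.$$
Each of the two calls made by $\mathrm{Read}^*$ has a uniform first argument. Hence for *every* $\theta$ its expected error is at most $2\sqrt{2D_x}$. This bound also holds trivially when $D_x\ge1$. Averaging over $x$ gives at most $2\sqrt{12\gamma}<8\sqrt\gamma$. ∎

**Moments.** A *moment of order $Q$* of $\sigma$ is an expectation
$$\mathbb E\Big[\xi\cdot\prod_{l=1}^Q\mathbf e\big(\theta_l\sigma(x^l)/P\big)\Big]$$
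over a known joint distribution of $\xi$, the $\theta_l$ and the $x^l$, in which $|\xi|=1$ and each $x^l$ by itself is uniform.

If $f$ encodes $\sigma$, then replacing each factor by $\mathrm{Read}^*(\theta_l,x^l)$ changes the expectation by at most $8Q\sqrt\gamma$. Moments can therefore be estimated by sampling, using only non-adaptive queries.

The following consequence of a theorem of Bafna, Srinivasan and Sudan [BSS20] is proved in Appendix A.

**Proposition 5.3.** *For $p\in\{p_1,p_2\}$ and $0<\delta<1$ there is a real-valued moment $M_p$, of order $\mathrm{poly}(1/\delta)$, with the following properties. It equals 1 if $\sigma \bmod p$ is affine, and it is at most $1/2$ if $\sigma\bmod p$ is $\delta$-far from all affine functions $\{0,1\}^n\to\mathbb F_p$.*

### 5.3 The test

**The parameters of the test.** Let $\kappa=\epsilon/(100L)$ and $\lambda=c_0\kappa^6$, where $c_0>0$ is a small absolute constant. Apply Proposition 5.3 with $\delta=\lambda^2$, and let $Q=\mathrm{poly}(1/\lambda)$, $Q\ge3$, bound the orders of the two moments. Set $\gamma=(\lambda^2/16Q)^2$, so that $8Q\sqrt\gamma=\lambda^2/2$ and $1/\gamma=\mathrm{poly}(L/\epsilon)$.

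If $\gamma<J^{-1/4}$, then $J\le\mathrm{poly}(L/\epsilon)$. In that case we use the non-adaptive test with $\mathrm{poly}(J/\epsilon)$ queries that exists for every $J$-junta [FKR+04, Theorem 4 and Section 7].

So assume that $\gamma\ge J^{-1/4}$. Since $\gamma\le\kappa^{24}$, we have $\kappa\ge J^{-1/96}$. As $P\ge J^{2/3}$, we can fix an integer $\theta_0$ for which $\omega=\theta_0/P$ satisfies
$$\frac{\kappa}{2\sqrt J}\le\omega\le\frac{\kappa}{\sqrt J}.$$
Note that $\mathbf e(\omega y)$ is well defined for $y\in\mathbb Z_P$. Let $M_0=\mathbb E[\mathbf e(\omega d_A(x))]$, which is the same for all $A$ of size $J$.

**Counting coefficients.** Draw three points $x^1,x^2,x^3$ by choosing the triples $(x^1_i,x^2_i,x^3_i)$ independently, as follows:

- each of $100$, $010$ and $001$ has probability $\lambda/J$;
- $111$ has probability $\frac12-\lambda/J$;
- $000$ has probability $\frac12-2\lambda/J$.

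Each of the three points is uniform. Let $S_1,S_2,S_3$ be the sets of coordinates that receive $100$, $010$ and $001$ respectively. Define
$$U(\sigma)=\Pr[\sigma(x^1)\ne\sigma(x^2)],\qquad V(\sigma)=\Pr[\sigma(x^1)-\sigma(x^2)=\sigma(x^1)-\sigma(x^3)=1].$$
The indicator of $y=0$ in $\mathbb Z_P$ equals $\mathbb E_\theta[\mathbf e(\theta y/P)]$. Hence $1-U$ and $V$ are moments of order at most 3.

**Predicting a value.** Given $z$ of modulus 1, let $\hat d\in[-\frac1{2\omega},\frac1{2\omega})$ satisfy $\mathbf e(\omega\hat d)=z$. Let $\mathrm{Pred}(z)$ be the value of $G$ at the element of $\{0,\dots,J\}$ nearest to $m+\hat d$, with ties broken upwards.

**The steps of the test.** The test accepts unless one of the following steps rejects.

1. Estimate $D$ to within $\gamma$. Reject if the estimate exceeds $5\gamma$.
2. Estimate $M_{p_1}$ and $M_{p_2}$ to within $\lambda^2$. Reject if either estimate is below $3/4$.
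3. Estimate $U$ and $V$ to within $\lambda^2$. Reject if the first estimate exceeds $3\lambda$ or the second is below $\lambda-4\lambda^2$.
4. Estimate $\mathbb E[\mathbf e(\omega\sigma(x))]$ to within $\lambda^2$. Reject if the estimate differs from $M_0$ by more than $\lambda^2$.
5. Estimate $\Pr[f(x)\ne\mathrm{Pred}(\mathrm{Read}^*(\theta_0,x))]$, for uniform $x$, to within $\epsilon/8$. Reject if the estimate exceeds $\epsilon/2$.

All estimates are empirical averages, and we take real parts in Steps 2 and 3. With $\mathrm{poly}(L/\epsilon)$ non-adaptive queries, each of the seven estimates has the stated accuracy with probability at least $0.99$. For Steps 2–4 this guarantee applies whenever $f$ encodes $\sigma$.

**Lemma 5.4 (prediction).** *Let $|A|=J$, let $x$ be uniform, and let $z$ be a random number of modulus 1 with $\mathbb E|z-\mathbf e(\omega d_A(x))|\le\kappa^3$. Then $\Pr[\mathrm{Pred}(z)\ne h_A(x)]\le\epsilon/8$.*

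*Proof.* Write $d=d_A(x)$. By Markov's inequality, $|z-\mathbf e(\omega d)|\le\kappa^2$ except with probability $\kappa$. Since $\mathbb E[d^2]\le J/2$, we also have $|\omega d|\le1/4$ except with probability $8\kappa^2$. When both hold,
$$|\hat d-d|\le\frac{\kappa^2}{4\omega}\le\frac{\kappa\sqrt J}2.$$

As a function of $\hat d$, the prediction has at most $L$ jumps. No value of $d$ has probability more than $1/\sqrt J$. So $d$ lies within $\kappa\sqrt J/2$ of a jump with probability at most $2L\kappa$. Outside these three events, $\mathrm{Pred}(z)=G(s_A(x))$.

Finally, $G(s_A(x))\ne h_A(x)$ with probability at most $2e^{-J/32}\le\kappa$. The four probabilities sum to at most $5L\kappa<\epsilon/8$. ∎

**Lemma 5.5 (completeness).** *If $f=h_A$, then the test accepts with probability at least $0.93$.*

*Proof.* By Lemma 5.2, $D\le4\gamma$ and $f$ encodes the affine function $\sigma=d_A \bmod P$. So $M_{p_1}=M_{p_2}=1$, and the moment in Step 4 equals $M_0$.

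The event defining $U$ requires $A$ to meet $S_1\cup S_2$, so $U\le2\lambda$. The event defining $V$ occurs whenever exactly one element of $A$ lies in $S_1\cup S_2\cup S_3$ and this element lies in $S_1$. So $V\ge\lambda-3\lambda^2$.

By Lemma 5.4, the probability in Step 5 is at most $\epsilon/8$. The test thus accepts whenever all seven estimates are accurate. ∎

### 5.4 Soundness of the test

**Lemma 5.6 (soundness).** *If $f$ is $\epsilon$-far from every $h_A$, then the test accepts with probability at most $0.07$.*

*Proof.* If $D>6\gamma$, then Step 1 rejects with probability at least $0.99$. Otherwise, fix a function $\sigma$ that $f$ encodes. Suppose that in some run all the estimates are accurate and the test accepts. It suffices to find a set $A$ such that $f$ is not $\epsilon$-far from $h_A$.

**The function $\sigma$ is nearly affine.** By Step 2, Proposition 5.3 and the Chinese remainder theorem, $\sigma$ agrees outside a set of measure $2\lambda^2$ with a function
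$$\ell(x)=w_0+\sum_{i=1}^nw_ix_i,\qquad w_i\in\mathbb Z_P.$$
The points in Steps 3 and 4 are individually uniform, so these steps imply
$$U(\ell)\le3\lambda+7\lambda^2,\qquad V(\ell)\ge\lambda-11\lambda^2,\qquad\big|\mathbb E[\mathbf e(\omega\ell)]-M_0\big|\le6\lambda^2.\tag{3}$$

**Few coefficients are non-zero.** Call $i\in[n]$ *active* if $w_i\ne0$. Suppose that there are at least $4J$ active coordinates, and select $4J$ of them. Let $X$ be their contribution to
$$\ell(x^1)-\ell(x^2)=\sum_{i\in S_1}w_i-\sum_{i\in S_2}w_i.$$
The probability that some selected coordinate lies in $S_1\cup S_2$ is at most $8\lambda\le1/4$. The probability that exactly one does is at least $8\lambda(1-8\lambda)\ge6\lambda$.

Hence $X$ takes no value with probability more than $1-6\lambda$. Conditioning on the other coordinates gives $U(\ell)\ge6\lambda$, contrary to (3). So fewer than $4J$ coordinates are active.

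**Many coefficients equal 1.** Let $N_1$ be the number of $i\in[n]$ with $w_i=1$. The probability that $S_1\cup S_2\cup S_3$ contains two or more active coordinates is at most $(12\lambda)^2/2=72\lambda^2$. If it contains at most one, then the event defining $V(\ell)$ requires some $i\in S_1$ with $w_i=1$. Thus $V(\ell)\le\lambda N_1/J+72\lambda^2$, and (3) gives
$$N_1\ge(1-83\lambda)J.$$

**The other coefficients have little effect.** Let $A_0$ consist of $\min\{N_1,J\}$ coordinates with $w_i=1$, and let $A\supseteq A_0$ be any set of size $J$. Put $b=|A\setminus A_0|\le83\lambda J$. Write
$$\ell=(s_{A_0}-m)+Y,\qquad d_A=(s_{A_0}-m)+Y',$$
where the first identity is in $\mathbb Z_P$. Both $Y$ and $Y'=s_{A\setminus A_0}$ depend only on coordinates outside $A_0$. Also,
$$\big|\mathbb E[\mathbf e(\omega(s_{A_0}-m))]\big|=\cos(\pi\omega)^{|A_0|}\ge1-5\kappa^2\ge\tfrac12.$$
By independence and (3), it follows that
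$$\big|\mathbb E[\mathbf e(\omega Y)]-\mathbb E[\mathbf e(\omega Y')]\big|\le12\lambda^2.$$

Let $z_0=\mathbf e(\omega b/2)$. Then $\mathbb E[\mathbf e(\omega Y')]=z_0\cos(\pi\omega)^b$, so both expectations are within $O(\lambda)$ of $z_0$. Any random $z$ of modulus 1 satisfies $\mathbb E|z-z_0|^2\le2|\mathbb E[z]-z_0|$. Therefore
$$\mathbb E\big|\mathbf e(\omega\ell)-\mathbf e(\omega d_A)\big|=\mathbb E\big|\mathbf e(\omega Y)-\mathbf e(\omega Y')\big|=O(\sqrt\lambda).$$

**Conclusion.** If $c_0$ is small enough, then
$$\mathbb E\big|\mathrm{Read}^*(\theta_0,x)-\mathbf e(\omega d_A(x))\big|\le8\sqrt\gamma+4\lambda^2+O(\sqrt\lambda)\le\kappa^3.$$
By Lemma 5.4, the prediction differs from $h_A(x)$ with probability at most $\epsilon/8$. By Step 5, it differs from $f(x)$ with probability at most $5\epsilon/8$. So $f$ and $h_A$ disagree on at most a $3\epsilon/4$ fraction of the inputs. ∎

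Lemmas 5.5 and 5.6 prove Theorem 5.

### 5.5 Proof of Theorem 4

Let $b=\lceil\sqrt\Delta\rceil$. Define $G(s)=(-1)^{\lfloor(s-m)/b\rfloor}$ for $|s-m|\le3\sqrt J$, and $G(s)=1$ elsewhere. This function changes sign $O(\sqrt{J/\Delta})$ times. The junta $h$ given by Theorem 5 therefore has the required test, and it remains to bound its distance from smaller juntas.

Fix $I\subseteq[J]$ of size $\Delta$. Let $x$ be uniform, and obtain $x'$ by resampling the coordinates in $I$. We claim that
$$\Pr[h(x)\ne h(x')]=\Omega(1).\tag{4}$$

Let $X=s_{[J]\setminus I}(x)$. By Chebyshev's inequality, $|X+\Delta/2-m|\le\sqrt J+1$ with probability at least $3/4$. Fix such an $X$, and consider the integers $y$ with
$$0\le y\le\Delta-b\qquad\text{and}\qquad\Delta/2-b\le y\le\Delta/2.$$
There are $\Omega(b)$ of them: one is $\lfloor(\Delta-b)/2\rfloor$, and there are at least $b$ once $\Delta\ge2b$.

For each such $y$, the binomial variable $s_I(x)$ takes each of the values $y$ and $y+b$ with probability $\Omega(1/b)$. Moreover $G(X+y)=-G(X+y+b)$. So, given $X$, each sign of $G(X+s_I(x))$ has probability $\Omega(1)$. Since $h(x)$ differs from $G(s_{[J]}(x))$ with probability at most $2e^{-J/32}$, this proves (4) for large $J$.

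A $(J-\Delta)$-junta $f$ is independent of some such set $I$, and so $f(x)=f(x')$. Hence
$$2\Pr[f(x)\ne h(x)]\ge\Pr[h(x)\ne h(x')]=\Omega(1).\qquad∎$$

## 6 Open problems and remarks

**Adaptive tests.** For $\Delta=1$, constant $\epsilon$ and large $n$, the least adaptive complexity lies between $\Omega(\log^2J)$ and $O(J\log J)$. We expect it to be polynomial. Proposition 4.1 cannot show this for all $h$, because the number of subfunctions on $s$ variables may be doubly exponential in $s$ for $s$ up to about $\log J$.

**The last logarithm.** When $n$ is much larger than $J$, does every $J$-junta that is far from all $(J-1)$-juntas require $\Omega(J\log J)$ non-adaptive queries, as parity does?

**Intermediate gaps.** For $\Delta\le J^{0.49}$, $n\ge2J$ and a small constant $\epsilon$, Theorems 1 and 4 show that the least non-adaptive complexity is $(J/\Delta)^{\Theta(1)}$. For $\Delta\ge\sqrt J$ our lower bound is only logarithmic in $J/\Delta$. Is it polynomial there as well?

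**Partial symmetry.** Blais, Weinstein and Yoshida [BWY15, Conjecture 1] proposed that a function with a constant-query test must be close to one that is symmetric in all but a bounded number of variables. The function of Theorem 4, with $\Delta=\lfloor J/2\rfloor$ and $n=2J$, is not of this kind. Any set of $n-\Delta$ variables contains $\Delta$ variables from $[J]$ and $\Delta$ from outside it, and by (4), exchanging these changes $h$ with constant probability. For our purposes the essential feature of the example is that it is *exactly* a $J$-junta and needs a constant fraction of those $J$ variables. This is what makes the threshold $\Delta=o(J)$ sharp.

## A Proof of Proposition 5.3

We use the degree-one case of [BSS20, Theorem 3.1]:

> For every field $\mathbb F$, every $n$ and every $\delta>0$, there is a non-adaptive algorithm that makes $Q=\mathrm{poly}(1/\delta)$ queries to a function $\{0,1\}^n\to\mathbb F$, with $Q$ independent of $\mathbb F$ and $n$. It accepts every affine function with probability at least $3/4$. It accepts every function that is $\delta$-far from all affine functions with probability at most $1/4$.

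The conversion to a random linear check follows Ben-Sasson, Harsha and Raskhodnikova [BHR05].

Take $\mathbb F=\mathbb F_p$. Complementing variables preserves distances and preserves the class of affine functions. After adding one uniformly random string modulo 2 to all the queries, we may therefore assume that each of the queries $x^1,\dots,x^Q$ is uniform. Let $C\subseteq\mathbb F_p^Q$ be the space of answer vectors of affine functions on these queries, and let $v=(\sigma(x^l)\bmod p)_{l\le Q}$.

Choose $(a_1,\dots,a_Q)$ uniformly from $C^\perp$, and set $\theta_l=a_lP/p$ and $\xi=1$. By orthogonality of characters, the resulting moment is
$$M_p=\mathbb E\Big[\mathbf e\Big(\sum_la_lv_l/p\Big)\Big]=\Pr[v\in C].$$
This equals 1 when $\sigma\bmod p$ is affine.

Suppose that $\sigma\bmod p$ is $\delta$-far from all affine functions, and let $\ell$ be a uniformly random affine function over $\mathbb F_p$. The algorithm accepts $\ell$ with probability at least $3/4$, and accepts $\sigma+\ell$ with probability at most $1/4$. For any setting of its coins with $v\in C$, the answers in the two experiments have the same distribution. Hence $\Pr[v\notin C]\ge1/2$. ∎
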